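\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dfn}{\stackrel{\Delta}{=}}

\title{Moments of the Compression Ratio of a Variable-to-Variable Code:\\
A Short Proof by Removing One Phrase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a variable-to-variable (V2V) length code has encoded $n$ phrases, its
compression ratio $R_n$ is the number of bits written divided by the number
of source symbols read. For a discrete memoryless source and a finite
dictionary, Merhav recently expressed every positive integer moment
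$\E\{R_n^k\}$ as a one-dimensional integral of a sum over set partitions.
His proof expands the $k$-th power of the total code length into $n^k$
terms, classifies them, and counts and evaluates each class. We keep his
Laplace representation of the denominator and replace the enumeration by a
single step: by symmetry, one factor of the total code length can be
assigned to the last phrase, and that phrase can then be integrated out.
The formula follows for all $n$ and $k$ by a three-line induction, with no
counting of index tuples and no differentiation. Under the same
assumptions, the symmetry argument also gives the asymptotic bias and
variance constants of $R_n$ without the Laplace method of integration.
\end{abstract}

\section{Introduction}

\subsection{Objectives and motivation}

A variable-to-variable (V2V) length code cuts the source sequence into
phrases from a dictionary and replaces each phrase by a binary codeword.
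After $n$ phrases, it has read $\Sigma_n$ symbols and written $\Lambda_n$
bits. These two totals are random and, in general, dependent. The moments
of the compression ratio $R_n=\Lambda_n/\Sigma_n$ therefore cannot be found
by studying its numerator and denominator separately.

The main result of Merhav \cite[Theorem~3.2]{merhav} determines these
moments exactly for a discrete memoryless source (DMS) and a finite
dictionary. His derivation treats the mean by a brief argument, and then
introduces a separate combinatorial apparatus for the higher moments: an
expansion over $k$-tuples of phrase indices, a classification of the tuples
by their pattern of coincidences, a count of each class, and a
factorization over the phrases that do and do not occur in a tuple.

Our objective is to show that the argument for the mean already suffices
for every moment. For $k=1$, one replaces the total code length by $n$
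times the length of one codeword, and uses the independence of that phrase
from the others. For general $k$, we do this to \emph{just one} of the $k$
factors of $\Lambda_n^k$. What remains is a problem of the same form with
$n-1$ phrases. Each such step supplies one block of a set partition and one
factor of the falling factorial in Merhav's formula.

The resulting proof, in Section~\ref{sec:general}, covers the theorem at
full strength. Beyond the elementary rules for expectations, it needs only
the Gamma integral and the binomial theorem. Section~\ref{sec:asymptotic}
applies the same symmetry to the bias and variance constants. The results
themselves are those of \cite{merhav}, and the tools are classical; our
contribution is the shorter route. We do not treat the Markov extension in
\cite{merhav}, where the symmetry among phrases is generally absent.

\subsection{Related work}

The closest work is \cite{merhav}, whose model and notation we adopt. We
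know of no other written proof of its moment formula, although proofs can
be assembled from the results below. These alternatives are compared with
ours in Section~\ref{sec:comparison}.

\paragraph{Moments of ratios.}
Writing a negative power as a Laplace integral is a long-established way to
handle a random denominator; see Sawa \cite{sawa} and Cressie, Davis,
Folks, and Policello \cite{cressie}. Fuchs, Joffe, and Teugels \cite{fjt}
applied it to a ratio formed from i.i.d.\ sums. Zou, Yao, and de la Pe\~na
\cite{zou} give a general formula for self-normalized statistics in terms
of exponentially tilted laws. This part of our proof is the same as in
those works and in \cite{merhav}.

\paragraph{Moments of i.i.d.\ sums.}
The partition formula for the moments of an i.i.d.\ sum is classical.
Pitman \cite[Sec.~4.8]{pitman} discusses its history, and Packwood
\cite{packwood} gives a proof by enumeration. It is also a consequence of
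Fa\`a di Bruno's formula, for which Alexander \cite{alexander} gives a very
short inductive proof.

\paragraph{Singling out one summand.}
The symmetry step that we use is familiar from the recursions for compound
distributions; see Panjer \cite{panjer} and Pek\"oz and Ross \cite{pekoz}.
Decomposing a partition according to the block of a distinguished element
is the usual proof of the Bell-number recurrence, and it is a standard way
to identify the moments of a Poisson variable (see, e.g.,
\cite[Theorem~11.17]{banica}). Our induction adapts that argument to a
fixed number of exponentially weighted phrases.

\paragraph{Bias of ratio estimators.}
The constants of Section~\ref{sec:asymptotic} are those of the classical
ratio estimator. Deligiannidis, Jacob, Khribch, and Wang \cite{djkw}
establish the corresponding bias limit for self-normalized importance
sampling. The leave-one-out centering in that section is a standard device
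for such ratios, and we claim no novelty for it.

\section{System model and background}
\label{sec:background}

\subsection{Source model and notation}

Let $X_1,X_2,\dots$ be a DMS over a finite alphabet. The dictionary
$\mathcal D$ is the set of leaves of a finite complete parsing tree. A
phrase $y\in\mathcal D$ has $L(y)\ge1$ symbols, and its codeword has
$\ell(y)$ bits. Let $Q(y)$ be the product of the probabilities of the
letters of $y$.

The first $n$ parsed phrases $Y_1,\dots,Y_n$ equal $y_1,\dots,y_n$ exactly
when the source begins with the concatenation of these strings. This event
has probability $\prod_iQ(y_i)$, so the phrases are i.i.d. We write
$L_i=L(Y_i)$ and $\ell_i=\ell(Y_i)$, and drop the index for a generic
phrase. Set
\begin{equation}
\Lambda_n\dfn\sum_{i=1}^n\ell_i,\qquad
\Sigma_n\dfn\sum_{i=1}^nL_i,\qquad
R_n\dfn\frac{\Lambda_n}{\Sigma_n},\qquad n\ge1,
\end{equation}
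with $\Lambda_0=\Sigma_0=0$ and the convention $0^0=1$. The code and the
source enter the moment formula through the positive functions
\begin{equation}
\mu_j(t)\dfn\E\{\ell^je^{-tL}\},\qquad j=0,1,2,\dots,\quad t\ge0.
\end{equation}

For a finite set $A$, let $P(A)$ be the collection of partitions of $A$
into nonempty blocks, and let $P_k=P(\{1,\dots,k\})$. A partition $\tau$
has $|\tau|$ blocks. The empty set has one partition, which has no blocks.
Finally, $(n)_m\dfn n(n-1)\cdots(n-m+1)$, with $(n)_0=1$. This is the
coefficient written as $n!/(n-m)!$ in \cite{merhav}; it vanishes when
$m>n\ge0$.

\subsection{Two elementary identities}

The Gamma integral $\int_0^\infty t^{k-1}e^{-st}\dif t=(k-1)!/s^k$, taken
at $s=\Sigma_n>0$, gives
\begin{equation}
\label{eq:gamma}
\E\{R_n^k\}=\frac1{(k-1)!}\int_0^\infty
t^{k-1}\,\E\{\Lambda_n^ke^{-t\Sigma_n}\}\,\dif t,\qquad n,k\ge1.
\end{equation}
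The expectation and the integral may be interchanged because the integrand
is nonnegative.

Next, if $F$ is a symmetric function of $Y_1,\dots,Y_n$, then
\begin{equation}
\label{eq:symmetry}
\E\{\Lambda_nF\}=n\,\E\{\ell_nF\}.
\end{equation}
Indeed, exchanging $Y_i$ with $Y_n$ changes neither $F$ nor the joint law
of the phrases, so $\E\{\ell_iF\}=\E\{\ell_nF\}$ for every $i\le n$.

\section{Moments of the compression ratio for memoryless sources}
\label{sec:moments}

We first display the mean, since its proof is the model for the general
case. The proof in Section~\ref{sec:general} does not depend on it.

\subsection{The mean compression ratio}

\begin{theorem}[{\cite[Theorem~3.1]{merhav}}]
\label{thm:mean}
Let a V2V code with a finite dictionary act on a DMS. For every $n\ge1$,
\begin{equation}
\E\{R_n\}=n\int_0^\infty\mu_1(t)[\mu_0(t)]^{n-1}\dif t.
\end{equation}
\end{theorem}

\begin{proof}
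By \eqref{eq:symmetry} and independence,
\[
\E\{\Lambda_ne^{-t\Sigma_n}\}
=n\,\E\{\ell_ne^{-tL_n}e^{-t\Sigma_{n-1}}\}
=n\mu_1(t)[\mu_0(t)]^{n-1}.
\]
Now apply \eqref{eq:gamma} with $k=1$.
\end{proof}

\subsection{Extension to general moments}
\label{sec:general}

\begin{theorem}[{\cite[Theorem~3.2]{merhav}}]
\label{thm:general}
Let a V2V code with a finite dictionary act on a DMS. For all integers
$n,k\ge1$,
\begin{equation}
\label{eq:moments}
\E\{R_n^k\}=\frac1{(k-1)!}\int_0^\infty t^{k-1}
\sum_{\tau\in P_k}(n)_{|\tau|}\,[\mu_0(t)]^{n-|\tau|}
\prod_{B\in\tau}\mu_{|B|}(t)\,\dif t.
\end{equation}
\end{theorem}

\begin{proof}
Fix $t\ge0$, abbreviate $\mu_j(t)$ to $\mu_j$, and put
$W_{n,k}\dfn\E\{\Lambda_n^ke^{-t\Sigma_n}\}$. By \eqref{eq:gamma}, it is
enough to show that for every $n\ge0$ and every finite set $A$,
\begin{equation}
\label{eq:claim}
W_{n,|A|}=\sum_{\tau\in P(A)}(n)_{|\tau|}\,\mu_0^{n-|\tau|}
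\prod_{B\in\tau}\mu_{|B|}.
\end{equation}
We use induction on $n$. If $A$ is empty, both sides equal $\mu_0^n$. If
$A$ is nonempty and $n=0$, both sides vanish. Otherwise, fix $a\in A$. Then
\begin{align}
W_{n,|A|}
&=n\,\E\bigl\{\ell_n(\ell_n+\Lambda_{n-1})^{|A|-1}\,
e^{-tL_n}e^{-t\Sigma_{n-1}}\bigr\}
\label{eq:step1}\\
&=n\sum_{B:\,a\in B\subseteq A}\mu_{|B|}\,W_{n-1,|A\setminus B|}
\label{eq:step2}\\
&=\sum_{B:\,a\in B\subseteq A}\ \sum_{\sigma\in P(A\setminus B)}
(n)_{|\sigma|+1}\,\mu_0^{n-|\sigma|-1}\,
\mu_{|B|}\prod_{B'\in\sigma}\mu_{|B'|}.
\label{eq:step3}
\end{align}
Line \eqref{eq:step1} is \eqref{eq:symmetry} with
$F=\Lambda_n^{|A|-1}e^{-t\Sigma_n}$. Line \eqref{eq:step2} uses the
binomial theorem, in the form
$x(x+y)^{|A|-1}=\sum_{B:\,a\in B\subseteq A}x^{|B|}y^{|A\setminus B|}$, and
the independence of $Y_n$ from the earlier phrases. Line \eqref{eq:step3}
is the induction hypothesis, with $n\cdot(n-1)_m=(n)_{m+1}$. A partition
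$\tau$ of $A$ is uniquely of the form $\{B\}\cup\sigma$, where $B$ is the
block containing $a$ and $\sigma\in P(A\setminus B)$. Hence
\eqref{eq:step3} is the right-hand side of \eqref{eq:claim}.
\end{proof}

\begin{remark}[Infinite dictionaries]
\label{rem:infinite}
For a given $k$, the proof applies unchanged, with $|A|\le k$, to any
i.i.d.\ pairs $(L_i,\ell_i)$ with $0<L<\infty$, $\ell\ge0$, and
$\E\{\ell^k\}<\infty$. In particular, \eqref{eq:moments} holds for an
infinite dictionary, provided that each phrase ends with probability one
and the codeword length has a finite $k$-th moment.
\end{remark}

Collecting the sets $B$ of equal size in \eqref{eq:step2} gives
\begin{equation}
\label{eq:recursion}
W_{n,k}=n\sum_{j=1}^k\binom{k-1}{j-1}\mu_jW_{n-1,k-j},\qquad n,k\ge1,
\end{equation}
with $W_{n,0}=\mu_0^n$ and $W_{0,k}=0$ for $k\ge1$. Thus the proof also
provides a way to evaluate the integrand without listing any partitions.
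For example,
\begin{align}
W_{n,2}&=n\mu_2\mu_0^{n-1}+(n)_2\,\mu_1^2\mu_0^{n-2},\label{eq:second}\\
W_{n,3}&=n\mu_3\mu_0^{n-1}+3(n)_2\,\mu_1\mu_2\mu_0^{n-2}
+(n)_3\,\mu_1^3\mu_0^{n-3}.
\end{align}

\subsection{Validation}

The example of \cite[Sec.~3.3]{merhav} permits a check by hand. The phrases
$00$, $01$, $1$ have probabilities $0.64$, $0.16$, $0.2$ and codeword
lengths $1$, $2$, $2$. With $x=e^{-t}$,
\[
\mu_0=0.8x^2+0.2x,\qquad \mu_1=0.96x^2+0.4x,\qquad \mu_2=1.28x^2+0.8x.
\]
By \eqref{eq:second}, $W_{2,2}=3.8912x^4+3.328x^3+0.64x^2$, and so
\[
\E\{R_2^2\}=\frac{3.8912}{16}+\frac{3.328}{9}+\frac{0.64}{4}=0.772977\ldots
\]
Directly, $R_2$ takes the values $\frac12,\frac34,1,\frac43,2$ with
probabilities $0.4096$, $0.2048$, $0.2816$, $0.064$, $0.04$, which gives
the same second moment.

\subsection{Asymptotic bias and variance}
\label{sec:asymptotic}

In \cite{merhav}, the next two limits are extracted from
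\eqref{eq:moments} by a two-term boundary Laplace expansion, with a
delta-method cross-check for the bias. Symmetry reduces them to bounded
convergence. Let $\bar L\dfn\E\{L\}$, $\rho\dfn\E\{\ell\}/\bar L$, and
$Z_i\dfn\ell_i-\rho L_i$. The $Z_i$ are bounded, they have mean zero, and
\begin{equation}
R_n-\rho=\frac{Z_1+\dots+Z_n}{\Sigma_n}.
\end{equation}

\begin{proposition}[Asymptotic bias, {\cite[Proposition~3.1]{merhav}}]
\label{prop:bias}
For a DMS and a V2V code with a finite dictionary,
\begin{equation}
\lim_{n\to\infty}n(\E\{R_n\}-\rho)=-\frac{\E\{ZL\}}{\bar L^2}
=\frac{\rho\,\Var\{L\}-\Cov\{L,\ell\}}{\bar L^2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $n\ge2$. Symmetry gives $\E\{R_n\}-\rho=n\,\E\{Z_1/\Sigma_n\}$, and
independence gives $\E\{Z_1/(\Sigma_n-L_1)\}=0$. Therefore
\[
n(\E\{R_n\}-\rho)
=n^2\,\E\Bigl\{\frac{Z_1}{\Sigma_n}-\frac{Z_1}{\Sigma_n-L_1}\Bigr\}
=-\E\Bigl\{Z_1L_1\cdot\frac{n^2}{\Sigma_n(\Sigma_n-L_1)}\Bigr\}.
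\]
Since every $L_i\ge1$, the last fraction lies in $(0,2]$. By the strong law
of large numbers, it tends to $\bar L^{-2}$ almost surely. Bounded
convergence gives the first expression for the limit, and
$\E\{ZL\}=\Cov\{Z,L\}$ gives the second.
\end{proof}

\begin{proposition}[Asymptotic variance, {\cite[Proposition~3.2]{merhav}}]
For a DMS and a V2V code with a finite dictionary,
\begin{equation}
\lim_{n\to\infty}n\,\Var\{R_n\}=\frac{\Var\{\ell-\rho L\}}{\bar L^2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $n\ge3$. By symmetry,
\[
n\,\E\{(R_n-\rho)^2\}
=\E\{Z_1^2(n/\Sigma_n)^2\}+n^2(n-1)\,\E\{Z_1Z_2/\Sigma_n^2\}.
\]
The first term tends to $\E\{Z^2\}/\bar L^2$ by bounded convergence. For
the second, put $c=\E\{|Z|L\}$. Then
$|\E\{Ze^{-tL}\}|=|\E\{Z(e^{-tL}-1)\}|\le ct$ and $\mu_0(t)\le e^{-t}$. The
Gamma integral and independence give
\[
0\le\E\{Z_1Z_2/\Sigma_n^2\}
=\int_0^\infty t\,\bigl(\E\{Ze^{-tL}\}\bigr)^2[\mu_0(t)]^{n-2}\dif t
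\le\frac{6c^2}{(n-2)^4},
\]
so the second term tends to zero. Finally, $n(\E\{R_n\}-\rho)^2\to0$ by
Proposition~\ref{prop:bias}.
\end{proof}

\section{Comparison with other proofs}
\label{sec:comparison}

The proofs considered here all begin with \eqref{eq:gamma}. They differ in
how they establish \eqref{eq:claim}.

\paragraph{Enumeration of index tuples.}
The proof in \cite{merhav} handles all $n$ phrases at once. It attaches a
partition to each of the $n^k$ index tuples, identifies the tuples of a
given partition with injections from blocks to phrases, and counts those
injections. It then evaluates a typical term, keeping separate account of
the phrases that the tuple omits. None of these steps occurs in
\eqref{eq:step1}--\eqref{eq:step3}, where the only distinction is between
the last phrase and the rest. The falling factorial is the product of the
successive symmetry factors, and the power of $\mu_0$ is the case of the
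empty set.

\paragraph{Exponential tilting.}
Following \cite{zou}, one may tilt the phrase law by $e^{-tL}$. Then
$W_{n,k}/\mu_0^n$ is the $k$-th moment of an i.i.d.\ sum, and the classical
formula in \cite{pitman,packwood} applies. That formula, however, is
\eqref{eq:claim} at $t=0$, and it contains all of the combinatorics. A
self-contained proof along these lines needs both the change of measure and
a proof of the classical formula. In our induction, the exponential weight
requires no additional step.

\paragraph{Differentiation.}
The strongest competitor is to introduce a second transform variable, write
$\E\{e^{\theta\Lambda_n-t\Sigma_n}\}=[\E\{e^{\theta\ell-tL}\}]^n$, and
differentiate $k$ times at $\theta=0$ by Fa\`a di Bruno's formula. To be
self-contained, this route must also prove that formula. The induction in
\cite{alexander} does so by differentiating a product with one factor per
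block and sorting the resulting terms into two kinds, according to whether
a block is opened or enlarged. That argument is also short, so our gain
over it is smaller than our gain over enumeration. The gain is that there
is no second variable, no differentiation, and no division of the inductive
step into cases.

\paragraph{What remains.}
Two facts are special cases of the theorem, so every proof must yield them.
For $n=1$ and a constant phrase length $s$, formula \eqref{eq:moments} is
the Gamma integral at $s$. For $L\equiv\ell\equiv1$, it is the
Stirling-number identity $n^k=\sum_{\tau\in P_k}(n)_{|\tau|}$. Our argument
consists of the first fact and a proof of the second, namely the iteration
of $n^k=n[1+(n-1)]^{k-1}$, with the weights $\mu_j$ carried along.

\section{Conclusion}

For a memoryless source, the exact moment formula \eqref{eq:moments}
follows from the Gamma integral and one recursion. The recursion is
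obtained as in the computation of the mean: single out one phrase by
symmetry, and integrate it out by independence. For a finite dictionary,
the same two operations, applied to the centered lengths
$\ell_i-\rho L_i$, give the limiting bias and variance constants.

\begin{thebibliography}{99}

\bibitem{merhav}
N.~Merhav, ``Statistics of the compression ratio of a variable-to-variable
code: exact moments and asymptotic behavior,'' arXiv:2607.14676, July 2026.

\bibitem{sawa}
T.~Sawa, ``Finite-sample properties of the $k$-class estimators,''
\emph{Econometrica}, vol.~40, pp.~653--680, 1972.

\bibitem{cressie}
N.~Cressie, A.~Davis, J.~Folks, and G.~Policello, ``The moment-generating
function and negative integer moments,'' \emph{The American Statistician},
vol.~35, no.~3, pp.~148--150, 1981.

\bibitem{fjt}
A.~Fuchs, A.~Joffe, and J.~Teugels, ``Expectation of the ratio of the sum
of squares to the square of the sum: exact and asymptotic results,''
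\emph{Theory of Probability and Its Applications}, vol.~46, pp.~243--255,
2002.

\bibitem{zou}
H.~Zou, H.~Yao, and V.~de la Pe\~na, ``A scalable formula for the moments
of a family of self-normalized statistics,'' arXiv:2509.14428, 2025.

\bibitem{pitman}
J.~Pitman, ``Random weighted averages, partition structures and generalized
arcsine laws,'' arXiv:1804.07896, 2018.

\bibitem{packwood}
D.~M.~Packwood, ``Moments of sums of independent and identically
distributed random variables,'' arXiv:1105.6283, 2011.

\bibitem{alexander}
S.~A.~Alexander, ``A one-sentence elementary proof of the combinatorial
Fa\`a di Bruno's formula,'' arXiv:2206.02031, 2022.

\bibitem{panjer}
H.~H.~Panjer, ``Recursive evaluation of a family of compound
distributions,'' \emph{ASTIN Bulletin}, vol.~12, pp.~22--26, 1981.

\bibitem{pekoz}
E.~Pek\"oz and S.~M.~Ross, ``Compound random variables,'' \emph{Probability
in the Engineering and Informational Sciences}, vol.~18, no.~4, 2004.

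\bibitem{banica}
T.~Banica, ``Linear algebra and group theory,'' arXiv:2206.09283, 2022.

\bibitem{djkw}
G.~Deligiannidis, P.~E.~Jacob, E.~M.~Khribch, and G.~Wang, ``On importance
sampling and independent Metropolis--Hastings with an unbounded weight
function,'' arXiv:2411.09514, 2024.

\end{thebibliography}

\end{document}
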